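\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Or}{\mathcal{O}_n}
\newcommand{\W}{\mathsf{W}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}

\title{Warped Wavelet Trees with an Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent observations from the regression model $Y=f(X)+\varepsilon$, where $X$ has distribution function $G$ and the loss is the $L^2(G)$ norm. For known $G$, Brutti obtained the rate $(\log n/n)^{s/(2s+1)}$ on the tree approximation spaces $\B^s$ of a wavelet basis warped by $G$, under an auxiliary smoothness assumption. We give an estimator that uses only the ranks of the design points and takes $O(n\log n)$ operations. For every Daubechies wavelet, every unknown continuous $G$ and every $s>0$, it attains the minimax rate $n^{-s/(2s+1)}$ on $\B^s$, without the auxiliary assumption and with exponentially small excess probabilities. If the scaling function lies in $H^1$, it matches the best tree in the true warped basis up to a constant, for every bounded $f$. We also determine which compactly supported wavelets allow $G$ to be unknown. The rates remain attainable for all $s$ if and only if the wavelet is Haar or has Sobolev exponent at least one. Apart from Haar, the oracle inequality remains attainable if and only if the scaling function lies in $H^1$.
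\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08; secondary 62G20, 42C40.\\
\textbf{Keywords:} Random design, warped wavelets, tree approximation, ranks, oracle inequalities, universal algorithms.

\section{Introduction}

Wavelet thresholding \cite{DJ} was developed for equispaced data. For a random design with continuous distribution function $G$, Kerkyacharian and Picard \cite{KP04} proposed the \emph{warped} system $\{\psi_{j,k}(G(\cdot))\}$, which is orthonormal in $L^2(G)$ and retains the usual fast algorithms.

Brutti \cite{Brutti} combined this system with a \emph{vertical} rule, in which the retained coefficients form a tree, as in \cite{BCDDT,CDDD}. His main result \cite[Theorem 2.2]{Brutti} states that the $L^2(G)$ error is of order $(\log n/n)^{s/(2s+1)}$ outside an event of probability $O(n^{-\beta})$. It assumes that $G$ is known, that $f$ belongs to a tree approximation space $\B^s$, and that $f$ also belongs to a linear approximation space $\mathcal A^\gamma$ with a known $\gamma\ge1/2$. Removing the dependence on $G$ and on $\gamma$ are the two problems left open there.

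Related results remove some of these restrictions and retain others. For unknown $G$, Kerkyacharian and Picard \cite{KP07} substitute the empirical distribution function and obtain the logarithmic rate when $f\circ G^{-1}$ is H\"older of order $s>1/2$. Chagny \cite{Chagny} avoids the logarithm by selecting among nested linear spaces, which suits spatially homogeneous smoothness. The recent adaptive bounds of Kist et al.\ \cite{Kist} contain a logarithm and require a smooth $f\circ G^{-1}$. Chesneau's block rule \cite{Chesneau} needs a known design density. Tree rules are studied in white noise in \cite{Autin}. Penalized least squares is known to avoid logarithms when the list of models is given in advance \cite{Baraud,BBM}, and the partitions of \cite{BCDDT}, which allow any design, are likewise given in advance.

Here the basis that defines the benchmark is itself unknown. The empirical distribution function misplaces points by about $n^{-1/2}$, which exceeds the width of a wavelet once $2^j\gg\sqrt n$. Functions in $\B^s$ may have jumps and structure at such scales, however large $s$ is.

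Our approach uses the fact that this displacement is almost constant locally: along $m$ consecutive order statistics it varies by about $\sqrt m/n$. We therefore attach a shift, or \emph{phase}, to each node of a dyadic tree of ranks, and quantize it at this precision. Quantization adds about $1/n$ per leaf to the squared error. Describing a phase, given that of its parent, takes a bounded number of bits on average. Both costs are comparable to that of estimating one coefficient.

The algorithm borrows from several sources. Pruning trees whose leaves carry local models follows Donoho \cite{Do97,Do99}. Shifts chosen node by node appear in \cite{CRM}, and dynamic programming with a parent--child model for the local parameters appears in \cite{RWB}. The contribution here is to show that such a scheme absorbs the whole error due to the unknown warping, and to identify the wavelets for which no method can do so. Section~\ref{sec:main} states these results.

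\section{Tree--Structured Approximations from Ranks}\label{sec:main}

Let $\bz=\{(X_i,Y_i)\}_{i\le n}$, $n\ge2$, be an i.i.d.\ sample from $Y=f(X)+\varepsilon$, where $X\in[0,1]$ has a continuous distribution function $G$. We assume, for a known $M$, that
\begin{equation}\label{eq:model}
|f|\le M,\qquad \Exp\big(e^{\lambda\varepsilon}\mid X\big)\le e^{\lambda^2M^2/2}\quad(\lambda\in\R).
\end{equation}
By Hoeffding's lemma this includes the setting $|Y|\le M$ of \cite{Brutti}. We bound the loss $\|f-f_\bz\|_{L^2(G)}$ of an estimator $f_\bz$ both in probability and in expectation.

Let $\phi$ be an orthonormal scaling function with $\int\phi=1$, and let $\psi$ be its wavelet. Both are real, bounded and supported in $[-L,L]$ for an integer $L$. The standard facts we use about them are in \cite{Daub}. We call $\phi$ \emph{Haar} if it is an integer translate of $\mathbf 1_{[0,1)}$.

A \emph{node} is a dyadic interval $I=[k2^{-j},(k+1)2^{-j})\subset[0,1)$, and $j(I)=j$ is its level. Let $\psi_I$ be the $1$-periodization of $2^{j/2}\psi(2^j\cdot-k)$. The constant $1$ and the functions $\psi_I\circ G$ form an orthonormal basis of $L^2(G)$. Put $d_I=\int f\,\psi_I(G)\,dG$.

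A \emph{tree} is a finite nonempty set of nodes that is closed under taking parents. Our benchmark is the risk bound of an oracle who knows $G$ and the best tree:
\[
\Or(f,\T)=\sum_{I\notin\T}d_I^2+\frac{M^2\card(\T)}n,\qquad \Or(f)=\inf_\T\Or(f,\T).
\]
Let $\T(f,\lambda)$ consist of the nodes with $|d_I|\ge\lambda$ and all their ancestors. For $s>0$, the space $\B^s$ is defined by
\[
|f|_{\B^s}^p=\sup_{\lambda>0}\lambda^p\card\T(f,\lambda)<\infty,\qquad p=\frac2{2s+1}.
\]
Replacing $|d_I|$ by the residual $(\sum_{K\subset I}d_K^2)^{1/2}$ used in \cite{Brutti} can only shrink this space, so our upper bounds cover that definition too.

\subsection{Partitions, Phases and Least--Squares Fitting}

Sort the design as $X_{(1)}<\dots<X_{(n)}$, and let $Y_{[i]}$ be the response observed at $X_{(i)}$. Put $J=\lfloor\log_2n\rfloor$ and, for $0\le j\le J$,
\[
m_j=n2^{-j},\qquad q_j=\lceil\sqrt{m_j}\,\rceil,\qquad \Theta_j=\{0,1/q_j,\dots,(q_j-1)/q_j\}.
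\]
A node $I=[k2^{-j},(k+1)2^{-j})$ carries the ranks
\[
R_I=\{a_I+1,\dots,b_I\},\qquad a_I=\lceil km_j\rceil,\quad b_I=\lceil(k+1)m_j\rceil,
\]
so $m_j/2\le\card(R_I)\le2m_j$. The position of $i\in R_I$ within $I$ is $\bar\pi_i=(i-1-a_I)/m_j\in[0,1)$. Let $\pi_i$ be $\bar\pi_i$ rounded down to $\Theta_j$.

Write $\omega(\delta)=\sup_{|u|\le\delta}\|\phi(\cdot+u)-\phi\|_2$, and recall that $\phi\in H^1(\R)$ if and only if $\omega(\delta)=O(\delta)$. Define
\[
\phi_j(y)=q_j\int_y^{y+1/q_j}\phi,\qquad
\tau_j=\begin{cases}2M\|\phi\|_1&\text{if }\phi\in H^1,\\ M/\{q_j\,\omega(1/q_j)\}&\text{otherwise.}\end{cases}
\]
A sequence $(c_l)_{l\in\Z}$ is \emph{$j$-admissible} if $|c_l|\le M\|\phi\|_1$ and $|c_{l+1}-c_l|\le\tau_j$ for all $l$. When $\phi\in H^1$, the second condition follows from the first. For $I$ of level $j$ and $\theta\in\Theta_j$, let $\mathcal S(I,\theta)$ be the set of vectors
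\begin{equation}\label{eq:local}
\big(H(\pi_i+\theta)\big)_{i\in R_I},\qquad H=\sum_lc_l\,\phi_j(\cdot-l),\quad (c_l)\ j\text{-admissible}.
\end{equation}
Only the $2L+4$ coefficients $c_{-L},\dots,c_{L+3}$ enter \eqref{eq:local}.

A \emph{model} $(\Lambda,\theta)$ consists of a partition $\Lambda$ of $[0,1)$ into nodes of level at most $J$, and of a phase $\theta_I\in\Theta_{j(I)}$ for every cell of $\Lambda$ and every ancestor of a cell. The root has phase $0$. Let $\dist$ be the distance on $\R/\Z$, let $\mathcal P(I)$ be the parent of $I$, and put
\[
\pen(\Lambda,\theta)=\card(\Lambda)+\sum_Iq_{j(I)}\dist\big(\theta_I,2\theta_{\mathcal P(I)}\big).
\]
The sum runs over the non-root nodes that carry a phase. A vector $\bh\in\R^n$ \emph{belongs to} the model if its restriction to $R_I$ lies in $\mathcal S(I,\theta_I)$ for each $I\in\Lambda$.

Fix $\kappa\ge16(L+8)$. Let $(\hat\Lambda,\hat\theta,\hat\bh)$ minimize
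\begin{equation}\label{eq:crit}
\sum_{i=1}^n(Y_{[i]}-h_i)^2+\kappa M^2\pen(\Lambda,\theta)
\end{equation}
over all models and all vectors belonging to them, with ties broken by a fixed rule. With $X_{(0)}=-\infty$, the estimator is
\begin{equation}\label{eq:est}
f_\bz(x)=\sum_{i=1}^n\hat h_i\,\mathbf 1\{X_{(i-1)}<x\le X_{(i)}\}.
\end{equation}

\subsection{A Universal Algorithm Based on Ranks}

Table~\ref{tab} gives an exact minimizer of \eqref{eq:crit}. The numbers $\tau_j$ and $\phi_j(l/q_j)$ do not depend on the data and are tabulated beforehand. At a node of level $j$, the counts and response sums for the $q_j$ values of $\pi_i$ take $O(m_j)$ operations. For each phase, forming the least--squares problem then takes $O(q_j)$ operations. Solving it takes $O(1)$, since the numbers of variables and linear constraints are bounded. Step 3 takes $O(q_j^2)$ operations per node. Each level thus costs $O(n)$, and the total is $O(n\log n)$ arithmetic operations.

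\begin{table}[ht]
\centering
\begin{tabular}{p{0.94\textwidth}}\hline
\textbf{Algorithm:} Vertical pruning with local phases\\\hline
\textbf{Require:} The sample $\bz$, the bound $M$ and the constant $\kappa$\\
\textbf{Output:} The estimator \eqref{eq:est}\\
\textbf{Setup:}\\
\quad1: Sort the sample by its design points\\
\textbf{Generator:}\\
\quad2: For $j(I)\le J$ and $\theta\in\Theta_{j(I)}$, set $V(I,\theta)=\kappa M^2+\min_{\bh\in\mathcal S(I,\theta)}\sum_{i\in R_I}(Y_{[i]}-h_i)^2$\\
\quad3: For $j=J-1,\dots,0$ and each $(I,\theta)$ of level $j$, replace $V(I,\theta)$ by\\
\qquad\qquad$\sum_{K:\,\mathcal P(K)=I}\ \min_{\theta'\in\Theta_{j+1}}\{V(K,\theta')+\kappa M^2q_{j+1}\dist(\theta',2\theta)\}$ if this is smaller\\
\quad4: Starting at the root with phase $0$, follow the minimizing choices to recover $\hat\bh$\\\hline
\end{tabular}
\caption{Computation of $f_\bz$. Neither $G$ nor a smoothness index is used.}\label{tab}
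\end{table}

\begin{teo}[Oracle inequality for an unknown design]\label{th:oracle}
Let $\phi\in H^1$. There is a constant $C$, depending only on the wavelet and $\kappa$, such that for every continuous $G$, every distribution satisfying \eqref{eq:model} and every $t>0$,
\begin{equation}\label{eq:oracle}
\Prob\Big\{\|f-f_\bz\|_{L^2(G)}^2>C\Big(\Or(f)+\frac{M^2t}n\Big)\Big\}\le e^{-t}.
\end{equation}
In particular, $\Exp\|f-f_\bz\|^2_{L^2(G)}\le2C\,\Or(f)$.
\end{teo}

For rates, less regularity of $\phi$ suffices. Let
\[
\alpha_\phi=\sup\{\alpha\in[0,1]:\omega(\delta)=O(\delta^\alpha)\},\qquad
s_\phi=\begin{cases}\infty&\text{if $\phi$ is Haar or $\alpha_\phi=1$,}\\ \alpha_\phi/(1-\alpha_\phi)&\text{otherwise.}\end{cases}
\]
Thus $\alpha_\phi$ is the Sobolev exponent of $\phi$, capped at one. The Daubechies scaling functions have Sobolev exponent $1$ for two vanishing moments, and exponent larger than $1$ for three or more \cite{Eirola}. Hence $s_\phi=\infty$ for \emph{every} Daubechies wavelet.

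\begin{teo}[Optimal rates for an unknown design]\label{th:rate}
Let $0<s<s_\phi$. There is a constant $C$, depending only on the wavelet, $\kappa$ and $s$, with the following property. For every continuous $G$ and every distribution satisfying \eqref{eq:model} with $f\in\B^s$, put
\[
\eta_n^2=|f|_{\B^s}^{2/(2s+1)}\Big(\frac{M^2}n\Big)^{2s/(2s+1)}+\frac{M^2}n.
\]
Then $\Exp\|f-f_\bz\|^2_{L^2(G)}\le C\eta_n^2$, and
\[
\Prob\big\{\|f-f_\bz\|_{L^2(G)}>\eta\big\}\le\exp\Big(-\frac{n\eta^2}{CM^2}\Big)\qquad\text{for all }\eta\ge C\eta_n.
\]
\end{teo}

Compared with \cite[Theorem 2.2]{Brutti}, there are four gains.
\begin{itemize}
\item The design is unknown. It need not have a density, and the constants do not depend on it.
\item The logarithm is removed.
\item The hypothesis $f\in\mathcal A^\gamma$ and the parameter $\gamma$ are removed.
\item At accuracy of order $n^{-s/(2s+1)}$ the excess probability is $\exp(-cn^{1/(2s+1)})$.
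\end{itemize}
Both bounds have the optimal order even for a known uniform design and $Y=\pm M$, by classical arguments \cite{DKPT,Tsy}. For the rate, apply Assouad's lemma to the functions $cn^{-1/2}\sum_{j(I)=j}\pm\psi_I$ with $2^j\asymp n^{1/(2s+1)}$, which lie in a given ball of $\B^s$ when $c$ is small. For the exponent, with $\eta\le M/4$, test between the constants $\pm2\eta$.

We next show that conditions on $\phi$ are unavoidable. For a function $g_0$ with $|g_0|\le M$, let
\[
\mathcal R_n(g_0)=\inf_{\hat f}\sup_G\Exp\|\hat f-g_0\circ G\|^2_{L^2(G)}.
\]
Here $Y=\pm M$ has conditional mean $g_0(G(X))$, and $G$ ranges over the distribution functions with a smooth density between $1/2$ and $3/2$. The estimator $\hat f$ may use the whole sample and $g_0$, but not $G$.

\begin{teo}[Necessity of the conditions]\label{th:lower}
Suppose that $\phi$ is not Haar. There is a finite linear combination $g_0$ of $1$ and the $\psi_I$, with $|g_0|\le M/2$, such that:
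\begin{itemize}
\item[(a)] if $\phi\notin H^1$, then $\limsup_n n\,\mathcal R_n(g_0)=\infty$;
\item[(b)] if $\alpha_\phi<1$, then $\limsup_n n^{1-\epsilon}\,\mathcal R_n(g_0)=\infty$ for some $\epsilon>0$.
\end{itemize}
\end{teo}

The functions $g_0\circ G$ all have the same finite set of warped coefficients. They therefore lie in a fixed ball of each space $\mathcal A^\gamma\cap\B^s$, and $\Or(g_0\circ G)\le C/n$. Combining the three theorems gives two characterizations, for estimators that do not know $G$ and bounds that are uniform in $G$.
\begin{itemize}
\item The risk bounds of \cite[Theorem 2.2]{Brutti} are attainable for all $s>0$ \emph{if and only if} $\phi$ is Haar or $\alpha_\phi=1$. In that case they hold in the stronger form of Theorem~\ref{th:rate}.
\item For $\phi$ other than Haar, \eqref{eq:oracle} is attainable \emph{if and only if} $\phi\in H^1$.
\end{itemize}
These obstructions come only from not knowing $G$, as the following routine application of model selection shows.

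\begin{prop}[Known design]\label{pr:known}
If $G$ is known, then for every $\phi$ there is an estimator satisfying \eqref{eq:oracle}, and hence the bounds of Theorem~\ref{th:rate} for all $s>0$.
\end{prop}

\section{Discussion}

For Daubechies wavelets, knowing $G$ does not improve the order of the risk on any $\B^s$. For a wavelet other than Haar with Sobolev exponent below one, it improves the risk by a power of $n$, at least along a subsequence, once $s$ is large.

The estimator \eqref{eq:est} differs from the thresholding rule of \cite{Brutti}, and we make no claim about that rule with the empirical distribution function in place of $G$. The bound $M$ is still an input, and we have not tried to make $\kappa$ small. Two questions remain open. For Haar we prove all the rates, but do not decide whether \eqref{eq:oracle} is attainable. For the other wavelets with $\alpha_\phi<1$, we do not know the exact value of $s$ at which the rate starts to fail.

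\section{Proofs for Section \ref{sec:main}}

By scaling we take $M=1$. The positive constants $c,C$ may change from line to line. They depend only on the wavelet and $\kappa$, and in Section~\ref{sec:rate} also on $s$. The Euclidean norm is $|\cdot|$.

The variables $U_i=G(X_i)$ are independent and uniform; set $U_{(0)}=0$. Let $g=f\circ G^{-1}$, with $G^{-1}$ the quantile function, and extend $g$ periodically. Then $f(X)=g(G(X))$ almost surely and $d_I=\int_0^1g\psi_I$. Write $\bg=(g(U_{(i)}))_{i\le n}$. For a periodic function $w$, put
\[
c_{j,l}(w)=\int_\R w(2^{-j}y)\phi(y-l)\,dy,\qquad P_jw=\sum_{l\in\Z}c_{j,l}(w)\,\phi(2^j\cdot-l).
\]
The operator $P_j$ projects onto the span of $1$ and the $\psi_I$ with $j(I)<j$. Define $\widetilde P_jw=\sum_lc_{j,l}(w)\phi_j(2^j\cdot-l)$. Note that $|c_{j,l}(g)|\le\|\phi\|_1$.

\subsection{Proof of Theorem \ref{th:oracle}}

Call the node $[k2^{-j},(k+1)2^{-j})$ \emph{rough} if $j<J$ and $|c_{j,k+1}(g)-c_{j,k}(g)|>\tau_j$. We prove the following statement for every $\phi$.

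\begin{prop}\label{pr:main}
Let $\T$ be a tree containing all rough nodes, let $t>0$, and put $B=n\Or(f,\T)+t$. With probability at least $1-5e^{-t}$, we have $n\|f-f_\bz\|^2_{L^2(G)}\le CB$.
\end{prop}

If $\phi\in H^1$, no node is rough and $\T$ is arbitrary. Since $n\Or(f,\T)\ge1$, replacing $t$ by $t+\log5$ then gives \eqref{eq:oracle}. Integrating in $t$ gives the bound in expectation.

We first record a regularity estimate. If $(c_l)$ is $j$-admissible, $H=\sum c_l\phi_j(\cdot-l)$ and $H^\circ=\sum c_l\phi(\cdot-l)$, then on every interval $O$ of length at most $12$,
\begin{equation}\label{eq:reg}
\|H\|_\infty\le C,\qquad \|H'\|_{L^2(O)}\le C,\qquad \|H-H^\circ\|_{L^2(O)}\le C/q_j.
\end{equation}
The first bound is clear. For the others, the integer translates of $\phi$ sum to one, as do those of $\phi_j$. So we may subtract a constant from the boundedly many coefficients that matter on $O$, leaving them all at most $C\tau_j$ in modulus. Now use $\|\phi_j'\|_2\le q_j\omega(1/q_j)$, $\|\phi_j-\phi\|_2\le\omega(1/q_j)$ and $\tau_jq_j\omega(1/q_j)\le C$.

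To measure the irregularity of the design, put $\xi_i=nU_{(i)}-i$ and $D_i=n(U_{(i)}-U_{(i-1)})=1+\xi_i-\xi_{i-1}$. For $I$ of level $j\le J$, let
\[
\Delta_I=\max_{a_I\le i\le b_I}|\xi_i-\xi_{a_I}|,\qquad W_I=\min\{\Delta_I^2/m_j,\Delta_I\},\qquad \W(\Lambda)=\sum_{I\in\Lambda}(1+W_I).
\]
Since $m_j\ge1$, we have $\Delta_I/\sqrt{m_j}\le1+W_I$. The proposition rests on four lemmas.

\begin{lem}\label{lem:sp}
With probability at least $1-2e^{-t}$, all partitions $\Lambda$ into nodes of level at most $J$ satisfy $\W(\Lambda)\le C(\card(\Lambda)+t)$.
\end{lem}

\begin{lem}\label{lem:approx}
Under the hypothesis of Proposition~\ref{pr:main}, there are a model $(\Lambda^*,\theta^*)$ and a vector $\bh^*$ belonging to it, both depending on the sample only through the design, such that
\[
\pen(\Lambda^*,\theta^*)+|\bh^*-\bg|^2+n\sum_{i=1}^n\int_{U_{(i-1)}}^{U_{(i)}}(h_i^*-g)^2\le CB
\]
on the event of Lemma~\ref{lem:sp}, except for a subset of probability at most $e^{-t}$.
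\end{lem}

\begin{lem}\label{lem:ls}
Let $\bh^*$ belong to $(\Lambda^*,\theta^*)$, both depending only on the design. With probability at least $1-e^{-t}$,
\[
|\hat\bh-\bg|^2+\card(\hat\Lambda)\le3|\bh^*-\bg|^2+2\kappa\pen(\Lambda^*,\theta^*)+32t.
\]
\end{lem}

\begin{lem}\label{lem:tr}
Let $\bh$ and $\bh'$ belong to models with partitions $\Lambda$ and $\Lambda'$, and let $\Lambda\vee\Lambda'$ be their common refinement. Then
\[
\sum_{i=1}^nD_i(h_i-h_i')^2\le C\big\{|\bh-\bh'|^2+\W(\Lambda)+\W(\Lambda')+\W(\Lambda\vee\Lambda')\big\}.
\]
\end{lem}

To see that the lemmas suffice, change variables by $u=G(x)$. This gives $n\|f-f_\bz\|^2_{L^2(G)}\le2e_1+2e_2+e_3$, where
\[
e_1=n\sum_i\int_{U_{(i-1)}}^{U_{(i)}}(h_i^*-g)^2,\qquad e_2=\sum_iD_i(\hat h_i-h_i^*)^2,\qquad e_3=n(1-U_{(n)}).
\]
Lemma~\ref{lem:approx} gives $e_1\le CB$. Together with Lemma~\ref{lem:ls}, it gives $|\hat\bh-\bh^*|^2+\card(\hat\Lambda)+\card(\Lambda^*)\le CB$. The common refinement has at most $\card(\hat\Lambda)+\card(\Lambda^*)$ cells, so Lemmas~\ref{lem:sp} and~\ref{lem:tr} give $e_2\le CB$. Finally, $\Prob\{e_3>t\}=(1-t/n)_+^n\le e^{-t}$. The exceptional probabilities add up to at most $5e^{-t}$. \qed

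\subsubsection{Proof of Lemma \ref{lem:sp}}

Represent the spacings as $D_i=nE_i/S$, where $E_1,\dots,E_{n+1}$ are independent standard exponentials with sum $S$. Put $w_m(x)=\min\{x^2/m,x\}$, so that $w_m(x+y)\le4w_m(x)+4w_m(y)$. Define
\[
W_I'=w_{m_{j(I)}}\Big(\max_{i\in R_I}\Big|\sum_{a_I<l\le i}(E_l-1)\Big|\Big),\qquad W_0'=w_n(|S-n-1|).
\]
We have $\log\Exp e^{\lambda(E_1-1)}\le\lambda^2$ for $|\lambda|\le1/2$. Doob's maximal inequality therefore gives $\Prob\{W'\ge y\}\le2e^{-y/8}$ for each of these variables, whence $\Exp e^{W'/16}\le3$.

The $W_I'$, $I\in\Lambda$, are independent, and there are at most $4^N$ dyadic partitions with $N$ cells. Thus
\[
\Exp\sum_\Lambda24^{-\card(\Lambda)}\exp\Big(\frac1{16}\sum_{I\in\Lambda}W_I'\Big)\le\sum_{N\ge1}2^{-N}=1.
\]
By Markov's inequality, with probability at least $1-2e^{-t}$ we have $W_0'\le C(1+t)$ and $\sum_{I\in\Lambda}W_I'\le C(\card(\Lambda)+t)$ for all $\Lambda$.

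If $|S-n|\le n/2$, the identity
\[
\xi_i-\xi_a=\frac nS\sum_{a<l\le i}(E_l-1)+(i-a)\frac{n-S}S
\]
and $\sum_{I\in\Lambda}m_{j(I)}=n$ give $\sum_{I\in\Lambda}W_I\le C\sum_{I\in\Lambda}W_I'+Cw_n(|S-n|)$. If $|S-n|>n/2$, then
\[
\sum_{I\in\Lambda}W_I\le\sum_{I\in\Lambda}\Delta_I\le\sum_{i\le n}(1+D_i)\le2n\le8w_n(|S-n|).
\]
In both cases we conclude by $w_n(|S-n|)\le4W_0'+4$. \qed

\subsubsection{Proof of Lemma \ref{lem:approx}}

\emph{Step 1: a deterministic envelope.} For $K\in\T$ of level $j$, let
\[
\widetilde K=\{u\in[0,1]:\dist(u,K)\le(L+20)2^{-j}\}.
\]
For $j<J$, call $u$ \emph{$j$-free} if $\dist(u,K)>(L+17)2^{-j}$ for every $K\in\T$ of level $j$. Put $r=\sum_{I\notin\T}d_I\psi_I$. Free points have two properties.
\begin{itemize}
\item[(F1)] At almost every $j$-free point, $g-P_jg=r-P_jr$. Indeed, any $I\in\T$ of level at least $j$ is contained in some $K\in\T$ of level $j$, and $\psi_I$ is supported within distance $L2^{-j}$ of $K$.
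\item[(F2)] If $u$ is $j$-free, then on $\{y:|y-2^ju|\le16\}$ the functions $\widetilde P_jg(2^{-j}y)$ and $P_jg(2^{-j}y)$ coincide with the functions $H$ and $H^\circ$ of a $j$-admissible sequence. Indeed, only the $c_{j,l}(g)$ with $|l-2^ju|\le L+17$ matter there. The corresponding nodes are outside $\T$, so they are not rough. Extend this string of coefficients by constants on both sides.
\end{itemize}
For $1\le j<J$, let $\Omega_j$ be the set of $j$-free points that lie in $\widetilde K$ for some $K\in\T$ of level $j-1$. Define
\[
\rho=\max_{1\le j<J}|g-\widetilde P_jg|\,\mathbf 1_{\Omega_j},\qquad F=\sum_{K\in\T,\ j(K)<J}m_{j(K)}^{-1}\mathbf 1_{\widetilde K},
\]
with $\rho=0$ if $J=1$. Clearly $\rho\le C$. The sets $\widetilde K$ of a given level have bounded overlap and $\sum_{j<J}m_j^{-1}\le1$. Hence $F\le C$ and $n\int F\le C\card(\T)$.

The function $\sup_j|P_jr|$ is at most a constant times the Hardy--Littlewood maximal function of $r$. By (F1) and the maximal theorem,
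\begin{equation}\label{eq:max}
\int_0^1\max_{j<J}\,(g-P_jg)^2(u)\,\mathbf 1\{u\text{ is $j$-free}\}\,du\le C\sum_{I\notin\T}d_I^2.
\end{equation}
The number of nodes of level $j$ meeting $\Omega_j$ is at most $C$ times the number of nodes of $\T$ of level $j-1$. On each of them, (F2) and \eqref{eq:reg} bound the integral of $(P_jg-\widetilde P_jg)^2$ by $C2^{-j}q_j^{-2}\le C/n$. Therefore $\int\rho^2\le C\Or(f,\T)$.

For a fixed function $0\le Z\le b$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
\begin{equation}\label{eq:ch}
\Prob\Big\{\sum_iZ(U_i)>2n\int_0^1 Z+bt\Big\}\le e^{-t}.
\end{equation}
So, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:env}
\sum_iF(U_i)+\sum_i\rho^2(U_i)+n\int_0^1\rho^2\le CB.
\end{equation}
From now on we assume \eqref{eq:env} and the event of Lemma~\ref{lem:sp}.

\medskip
\emph{Step 2: the partition.} Put $Q_I=[U_{(a_I)},U_{(b_I)}]$. Starting at the root, split a node $I$ of level $j<J$ exactly when $Q_I\subset\widetilde K$ for some $K\in\T$ of level $j$. The root is always split. Let $\Lambda^*$ be the resulting partition. Each split node accounts for at least $m_j/2$ sample points in $\widetilde K$, and distinct nodes of one level carry disjoint sets of ranks. Hence $\card(\Lambda^*)\le1+2\sum_iF(U_i)$, and so
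\begin{equation}\label{eq:W}
\W(\Lambda^*)\le CB.
\end{equation}

\emph{Step 3: the phases.} For a node $I$ of level $j$, put $\vartheta_I=\xi_{a_I}/m_j$, and let $\theta^*_I$ be a point of $\Theta_j$ nearest to $\vartheta_I$ modulo one. At the root both are zero. Elsewhere $\vartheta_I-2\vartheta_{\mathcal P(I)}=(\xi_{a_I}-\xi_{a_{\mathcal P(I)}})/m_j$. Using $q_j\le q_{j-1}$ and $q_j\le2\sqrt{m_j}$, we get
\[
q_j\dist\big(\theta_I^*,2\theta^*_{\mathcal P(I)}\big)\le3+2m_j^{-1/2}|\xi_{a_I}-\xi_{a_{\mathcal P(I)}}|.
\]
The last difference is zero for a left child. For a right child it is at most the sum of $\Delta_K$ over the cells $K\in\Lambda^*$ contained in its sibling. A given cell $K$ occurs in at most one such sum for each $j\le j(K)$, and $\sum_{j\le j(K)}m_j^{-1/2}\le Cm_{j(K)}^{-1/2}$. Since there are $2\card(\Lambda^*)-2$ non-root nodes,
\[
\pen(\Lambda^*,\theta^*)\le C\sum_{K\in\Lambda^*}\big(1+\Delta_K/\sqrt{m_{j(K)}}\big)\le C\W(\Lambda^*)\le CB.
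\]

\emph{Step 4: the vector.} Fix $I=[k2^{-j},(k+1)2^{-j})\in\Lambda^*$, and write $m=m_j$ and $q=q_j$. The length of $Q_I$ satisfies $n|Q_I|\le2m+\Delta_I$.

If $j=J$ or $\Delta_I>m$, set $h_i^*=0$ on $R_I$. The contribution of $I$ to the two errors in the lemma is then at most $4m+\Delta_I\le C(1+W_I)$.

Otherwise $|Q_I|\le3\cdot2^{-j}$. Every point of $Q_I$ is then $j$-free, since $I$ would have been split if one were not. Its parent was split, so $Q_I\subset\Omega_j$. Choose $z\in\Z$ with $|k+\vartheta_I-z-\theta_I^*|\le1/q$, and put $y(u)=2^ju-z$. For $i\in R_I$ and $u\in[U_{(i-1)},U_{(i)}]$, we have $|nu-(i-1)-\xi_{a_I}|\le1+\Delta_I$ and $|a_I-km|\le1$. It follows that
\[
|y(u)-(\pi_i+\theta_I^*)|\le\frac{2+\Delta_I}m+\frac2q\le\delta:=\frac4{\sqrt m}+\frac{\Delta_I}m\le5.
\]
In particular $y(u)\in[-5,7]$. On this interval let $H(y)=\widetilde P_jg(2^{-j}(z+y))$, and set $h_i^*=H(\pi_i+\theta_I^*)$. By (F2), this vector lies in $\mathcal S(I,\theta^*_I)$, and $\int_{-5}^7H'^2\le C$ by \eqref{eq:reg}.

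Let $\Gamma(y)$ be the integral of $H'^2$ over $[y-\delta,y+\delta]\cap[-5,7]$. By Cauchy--Schwarz,
\[
\big(h_i^*-\widetilde P_jg(u)\big)^2\le\delta\min\{\Gamma(\pi_i+\theta_I^*),\Gamma(y(u))\}.
\]
An interval of length $2\delta$ contains $\pi_i+\theta_I^*$ for at most $m(2\delta+1/q)+1\le3m\delta$ indices $i$. Also $n\,du=m\,dy$. Summing the first bound and integrating the second gives
\[
\sum_{i\in R_I}\Big\{\big(h_i^*-\widetilde P_jg(U_{(i)})\big)^2+n\int_{U_{(i-1)}}^{U_{(i)}}(h_i^*-\widetilde P_jg)^2\Big\}\le Cm\delta^2\le C(1+W_I).
\]
Finally, $|\widetilde P_jg-g|\le\rho$ on $Q_I$. Sum over $I\in\Lambda^*$ and apply \eqref{eq:env} and \eqref{eq:W}. \qed

\subsubsection{Proof of Lemma \ref{lem:ls}}

This is the usual model selection argument, as in \cite{BBM}. For every $x$, $\sum_{\theta\in\Theta_j}e^{-q_j\dist(\theta,x)}\le2/(1-e^{-1})<4$. Summing over the phases from the leaves upwards yields
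\begin{equation}\label{eq:kraft}
\sum_{(\Lambda,\theta)}e^{-5\pen(\Lambda,\theta)}\le\sum_{N\ge1}4^N4^{2N}e^{-5N}<1.
\end{equation}
Condition on the design and put $\boldsymbol\varepsilon=(Y_{[i]})_i-\bg$. For a given model, let $\Pi$ be the orthogonal projection onto the span of its vectors and $\bh^*$. Its rank is at most $(2L+5)\pen(\Lambda,\theta)$. With $Z$ an independent standard Gaussian vector, \eqref{eq:model} gives
\[
\Exp e^{|\Pi\boldsymbol\varepsilon|^2/4}=\Exp e^{\langle\boldsymbol\varepsilon,\Pi Z\rangle/\sqrt2}\le\Exp e^{|\Pi Z|^2/4}=2^{\operatorname{rank}(\Pi)/2}\le e^{(L+2)\pen(\Lambda,\theta)}.
\]
By \eqref{eq:kraft}, with probability at least $1-e^{-t}$ every model satisfies $|\Pi\boldsymbol\varepsilon|^2\le4(L+7)\pen(\Lambda,\theta)+4t$. The definition of $\hat\bh$ gives
\[
|\hat\bh-\bg|^2+\kappa\pen(\hat\Lambda,\hat\theta)\le|\bh^*-\bg|^2+\kappa\pen(\Lambda^*,\theta^*)+2\langle\boldsymbol\varepsilon,\hat\bh-\bh^*\rangle.
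\]
If $\Pi$ corresponds to the selected model, the last term is at most $4|\Pi\boldsymbol\varepsilon|^2+\frac12|\hat\bh-\bg|^2+\frac12|\bh^*-\bg|^2$. Rearranging and using $\kappa\ge16(L+8)$ proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:tr}}

Let $\bar\bh$ be obtained from $\bh$ by replacing $\pi_i$ with $\bar\pi_i$ in \eqref{eq:local}. On a cell $I\in\Lambda$ of level $j$,
\[
(h_i-\bar h_i)^2\le q_j^{-1}\int_{\pi_i+\theta_I}^{\pi_i+\theta_I+1/q_j}H'^2.
\]
The indices sharing one value of $\pi_i$ are consecutive and number at most $2\sqrt{m_j}$. Their weights $1+D_i$ therefore sum to at most $4\sqrt{m_j}+2\Delta_I$. By \eqref{eq:reg},
\begin{equation}\label{eq:bin}
\sum_{i=1}^n(1+D_i)(h_i-\bar h_i)^2\le C\W(\Lambda).
\end{equation}
The same holds for $\bh'$ and $\Lambda'$.

Put $\mathbf v=\bar\bh-\bar\bh'$. Fix $I\in\Lambda\vee\Lambda'$, and write $m=m_{j(I)}$, $a=a_I$, $b=b_I$ and $\varsigma^2=\sum_{i\in R_I}v_i^2$. The cells of $\Lambda$ and $\Lambda'$ containing $I$ have level at most $j(I)$. So \eqref{eq:reg} gives $|v_i|\le C$ and $\sum_{a<i<b}(v_{i+1}-v_i)^2\le C/m$. Consequently $\varsigma\le C\sqrt m$ and
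\[
\sum_{a<i<b}|v_{i+1}^2-v_i^2|\le\frac{C\varsigma}{\sqrt m},\qquad v_b^2\le\frac{2\varsigma^2}m+\frac{C\varsigma}{\sqrt m}\le\frac{C\varsigma}{\sqrt m}.
\]
Summation by parts now gives
\[
\sum_{i\in R_I}(D_i-1)v_i^2=(\xi_b-\xi_a)v_b^2-\sum_{a<i<b}(\xi_i-\xi_a)(v_{i+1}^2-v_i^2)\le\frac{C\varsigma\Delta_I}{\sqrt m}\le\varsigma^2+\frac{C\Delta_I^2}m.
\]
If $\Delta_I\le m$, this shows that $\sum_{i\in R_I}D_iv_i^2\le2\varsigma^2+CW_I$. If $\Delta_I>m$, the same sum is at most $C(2m+\Delta_I)\le CW_I$. Thus $\sum_iD_iv_i^2\le2|\mathbf v|^2+C\W(\Lambda\vee\Lambda')$. Combining this with \eqref{eq:bin} proves the lemma. \qed

\subsection{Proof of Theorem \ref{th:rate}}\label{sec:rate}

Write $A=|f|_{\B^s}^p$. Grouping the coefficients into dyadic ranges of magnitude gives, for $\lambda>0$ and any fixed $0<p'<p$,
\begin{equation}\label{eq:weak}
\sum_{|d_I|<\lambda}d_I^2\le CA\lambda^{2-p},\qquad \sum_{|d_I|\ge\lambda}(|d_I|/\lambda)^{p'}\le C_{p'}A\lambda^{-p}.
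\end{equation}
It remains to count the rough nodes.

\begin{lem}\label{lem:rough}
If $s<s_\phi$, the rough nodes and their ancestors number at most $CAn^{p/2}$.
\end{lem}

Given the lemma, let $\T$ be the union of these nodes, the root and $\T(f,n^{-1/2})$. By \eqref{eq:weak},
\[
\Or(f,\T)\le C(An^{p/2-1}+n^{-1})=C\eta_n^2.
\]
Proposition~\ref{pr:main} then gives $\Prob\{\|f-f_\bz\|^2_{L^2(G)}>C(\eta_n^2+t/n)\}\le e^{-t}$ for all $t>0$. Both assertions of the theorem follow. \qed

\subsubsection{Proof of Lemma \ref{lem:rough}}

We may assume $\phi\notin H^1$. For Haar take $\alpha=1/2$. Otherwise choose $0<\alpha<\alpha_\phi$ with $s<\alpha/(1-\alpha)$. In both cases $\omega(\delta)\le C\delta^\alpha$, so $\tau_j^{-2}\le Cm_j^{1-\alpha}$. The modulus of $\psi$ obeys the same bound, because $\psi$ is a finite combination of the $\phi(2\cdot-k)$.

For $I=[k2^{-j},(k+1)2^{-j})$, put
\[
\ell_I(w)=c_{j,k+1}(w)-c_{j,k}(w)=c_{j,k}\big(w(\cdot+2^{-j})-w\big).
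\]
Then $\ell_I(g)=\sum_{j(K)<j}d_K\ell_I(\psi_K)$. A nonzero term requires $\dist(I,K)\le C2^{-j(K)}$, so each level contributes at most $C$ terms. Hence, if $I$ is rough, there are $l\ge1$ and $K$ of level $j-l$ such that
\begin{equation}\label{eq:charge}
|d_K\ell_I(\psi_K)|\ge c\,l^{-2}\tau_j.
\end{equation}

Let $N_{K,l}$ be the number of nodes $I$ of level $j=j(K)+l<J$ that satisfy \eqref{eq:charge}. The supports show that $N_{K,l}\le C2^l$. For Haar we even have $N_{K,l}\le C$, since $I$ must lie within $C2^{-j}$ of a jump of $\psi_K$. Bessel's inequality for the periodized scaling functions gives
\[
\sum_{j(I)=j}\ell_I(\psi_K)^2\le2^j\|\psi_K(\cdot+2^{-j})-\psi_K\|_{L^2[0,1]}^2\le C2^j2^{-2\alpha l}.
\]
Since $g$ is bounded, $2^{j(K)}d_K^2\le C$. Chebyshev's inequality therefore yields
\begin{equation}\label{eq:N}
N_{K,l}\le Cl^4d_K^2\,m_j^{1-\alpha}2^j2^{-2\alpha l}
=Cl^42^{-\alpha l}(nd_K^2)^{1-\alpha}(2^{j(K)}d_K^2)^\alpha\le Cl^42^{-\alpha l}(nd_K^2)^{1-\alpha}.
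\end{equation}
In particular, $N_{K,l}=0$ unless $|d_K|\ge\lambda:=c_0n^{-1/2}$, for a suitable constant $c_0>0$.

Choose $\zeta\in(0,1)$ with $p':=2(1-\alpha)\zeta<p$. Unless $\phi$ is Haar, require also $\zeta>1/(1+\alpha)$; this is possible exactly because $s<\alpha/(1-\alpha)$. Take the geometric mean of \eqref{eq:N}, with weight $\zeta$, and the support bound, with weight $1-\zeta$. The resulting power of $2^l$ is $1-\zeta-\alpha\zeta<0$, or $-\alpha\zeta$ for Haar. Thus
\[
\sum_{l\ge1}lN_{K,l}\le C(|d_K|/\lambda)^{p'}.
\]

Assign each rough node $I$ to one $K$ satisfying \eqref{eq:charge}. The node $I$ and its ancestors of level greater than $j(K)$ are $l$ in number. By \eqref{eq:weak}, all such nodes together number at most $CA\lambda^{-p}$. An ancestor of $I$ of level $i\le j(K)$ lies within $C2^{-i}$ of the level-$i$ node containing $K$, and that node belongs to $\T(f,\lambda)$. These ancestors therefore number at most $C\card\T(f,\lambda)\le CA\lambda^{-p}$ in total. \qed

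\subsection{Proof of Theorem \ref{th:lower}}

An integer translation of $\phi$ leaves the ranges of the $P_j$ unchanged. We may therefore assume that
\[
\phi=\sum_{k=0}^N\mu_k\phi(2\cdot-k),\qquad \mu_0\mu_N\ne0,
\]
and that $\phi$ is supported in $[0,N]$. Set $\mu_k=0$ for other $k$, and $\mu(z)=\sum_k\mu_kz^k$. Orthonormality and $\int\phi=1$ imply that $N$ is odd and
\begin{equation}\label{eq:qmf}
\mu(1)=2,\qquad \sum_k\mu_k^2=2,\qquad \mu(z)\mu(1/z)+\mu(-z)\mu(-1/z)=4.
\end{equation}

Take $\beta=1$ in case (a), and $\beta\in(\alpha_\phi,1)$ in case (b). Then $\omega(\delta)$ is not $O(\delta^\beta)$. Call $w$ \emph{regular at $x$} if $\|w(\cdot+\delta)-w\|_{L^2(O)}=O(\delta^\beta)$ as $\delta\downarrow0$, for some neighbourhood $O$ of $x$. By compactness, $\phi$ fails to be regular somewhere.

For $0<y<1$, put $\Phi(y)=(\phi(y+k))_{0\le k<N}$. The refinement equation reads
\[
\Phi\Big(\frac{y+\iota}2\Big)=T_\iota\Phi(y),\qquad T_\iota=(\mu_{2k+\iota-l})_{0\le k,l<N},\quad \iota\in\{0,1\}.
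\]
We need two facts. The second is a form of the known local linear independence of the translates of $\phi$ (compare \cite{Meyer}).

\begin{lem}\label{lem:alg}
(i) If $\phi$ is not Haar, it fails to be regular at some non-integer point. (ii) The matrices $T_0$ and $T_1$ are invertible.
\end{lem}

By (i), there is $b\in(0,1/2)$ such that
\[
\mathcal E(\delta)=\int_b^{1-b}|\Phi(y+\delta)-\Phi(y)|^2dy
\]
satisfies $\mathcal E(\delta)/\delta^{2\beta}\to\infty$ along a sequence $\delta\downarrow0$. We work along this sequence, with $\delta<b$. By (ii), there is $c_1\in(0,1)$ with $|T_\iota x|^2\ge c_1|x|^2$ for all $x$ and both $\iota$. Iterate the refinement equation $j$ times. For each $0\le i<2^j$ we find $k\in\{0,\dots,N-1\}$ such that
\begin{equation}\label{eq:spread}
\int_b^{1-b}\big\{\phi(k+2^{-j}(i+y+\delta))-\phi(k+2^{-j}(i+y))\big\}^2dy\ge c_1^j\mathcal E(\delta)/N.
\end{equation}

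Fix $j_0$ with $2^{j_0}>N$, and let $g_0(u)=c_2\phi(2^{j_0}u)$ on $[0,1]$, where $c_2=1/(2\|\phi\|_\infty)$. This function lies in the range of $P_{j_0}$. Let $j$ be the largest integer with $c_2^2c_1^j\mathcal E(\delta)/N\ge\delta^2$, so that $j\to\infty$. Put
\[
\nu=2^{j+j_0},\qquad n=\lceil\nu/\delta^2\rceil.
\]
Fix a smooth function $\chi$ with compact support in $(0,1)$ and equal to one on $[b,1-b]$. By \eqref{eq:spread}, there are $2^j$ distinct nodes $O_i=[l_i/\nu,(l_i+1)/\nu)$ for which
\[
\int_{O_i}\big\{g_0\big(x+\delta'\nu^{-1}\chi(\nu x-l_i)\big)-g_0(x)\big\}^2dx
\]
is at least $\delta^2/\nu\ge1/n$ when $\delta'=\delta$. Assume $\delta\|\chi'\|_\infty\le1/2$. The integral vanishes at $\delta'=0$ and is continuous in $\delta'\in[0,\delta]$, as one sees by approximating $g_0$ in $L^2$ by continuous functions. So it equals $1/n$ at some $\delta_i\in(0,\delta]$.

For $\sigma\in\{0,1\}^{2^j}$, define
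\[
G_\sigma(x)=x+\sum_i\sigma_i\delta_i\nu^{-1}\chi(\nu x-l_i).
\]
This is a distribution function with a smooth density in $[1/2,3/2]$. The density of $(X,Y)$ on $[0,1]\times\{\pm1\}$ is $G_\sigma'(x)\{1+yg_0(G_\sigma(x))\}/2\ge1/8$.

On $O_i$ the regression function depends only on $\sigma_i$, and its two versions are at squared $L^2(O_i,dx)$ distance $1/n$. Changing $\sigma_i$ alone changes the law of one observation by a $\chi^2$ divergence of at most $C(\delta^2/\nu+1/n)\le C/n$. The Kullback--Leibler divergence between neighbouring $n$-sample laws is thus at most $C$. The two error probabilities of any test between them then sum to at least $e^{-C}/2$. The squared loss is at least $\frac12\sum_i\int_{O_i}(\hat f-g_0\circ G_\sigma)^2dx$, so Assouad's lemma \cite[Section 2.7]{Tsy} gives
\[
\mathcal R_n(g_0)\ge c\,2^j/n.
\]
This proves (a). In case (b), the maximality of $j$ gives $c_1^{-j}\ge c\,\delta^{-2(1-\beta)}$. Hence $n\le C2^{C'j}$ for a constant $C'$, and (b) holds for every $\epsilon<1/C'$. \qed

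\subsubsection{Proof of Lemma \ref{lem:alg}}

(i) Suppose that $\phi$ is regular at all non-integer points. Let $\mathcal L$ be the space of linear functionals on $L^2(\R)$, not necessarily continuous, that vanish on the functions regular at $0$. For $\ell\in\mathcal L$, put
\[
Q_\ell(z)=\sum_{k\in\Z}\ell(\phi(\cdot+k))z^k,\qquad \ell^+(w)=\ell(w(2\,\cdot)).
\]
Then $Q_\ell$ is a polynomial of degree at most $N$, and $\ell\mapsto\ell^+$ is a bijection of $\mathcal L$. Apply $\ell$ to the identity $\phi(y+l/2)=\sum_k\mu_k\phi(2y+l-k)$. The left side gives zero for odd $l$, so
\[
\mu(z)Q_{\ell^+}(z)=Q_\ell(z^2).
\]
The right side is even in $z$. By \eqref{eq:qmf} and $\mu_0\ne0$, the polynomials $\mu(z)$ and $\mu(-z)$ are coprime. Hence $\mu(-z)$ divides $Q_{\ell^+}(z)$, and by degree the quotient is constant. Since $\ell\mapsto\ell^+$ is onto, every $Q_\ell$ is a scalar multiple of $\mu(-z)$.

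As $\phi$ fails to be regular at some integer, we can choose $\ell$ with $Q_\ell\ne0$. Then $\mu(z)\mu(-z)=\lambda\mu(-z^2)$ for a scalar $\lambda$. The constant and leading coefficients give $\lambda=\mu_0=\mu_N$. At $z=\sqrt{-1}$, \eqref{eq:qmf} gives $\mu(z)\mu(-z)=2=\mu(-z^2)$, so $\lambda=1$. Now $\sum\mu_k^2=2$ forces $\mu(z)=1+z^N$, whose normalized refinable function is $N^{-1}\mathbf 1_{[0,N)}$. Since $\|\phi\|_2=1$, we get $N=1$, and $\phi$ is Haar.

\medskip
(ii) The sequences $\mathbf a_k=(\mu_{2k-l})_{l\in\Z}$ and $\mathbf b_k=((-1)^l\mu_{N-2k+l})_{l\in\Z}$, $k\in\Z$, are the usual low-pass and high-pass filters. Together they form an orthogonal basis of $\ell^2(\Z)$, and both are supported in $[2k-N,2k]$.

Suppose $v^\top T_\iota=0$. Then $\mathbf u=\sum_{k=0}^{N-1}v_k\mathbf a_k$ vanishes at the $N$ indices $-\iota,\dots,N-1-\iota$. Let $\mathbf u^-$ and $\mathbf u^+$ be its parts to the left and right of this gap. No $\mathbf b_k$ meets both parts, and $\mathbf u$ is orthogonal to every $\mathbf b_k$. So each part is orthogonal to every $\mathbf b_k$, and is a finite combination of the $\mathbf a_k$.

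The part $\mathbf u^-$ is supported in $l\le-1$ and $\mu_0\ne0$, so it involves only $k<0$. The part $\mathbf u^+$ is supported in $l\ge N-1$ and $\mu_N\ne0$, so it involves only $k\ge N$. Thus $v=0$. \qed

\subsection{Proof of Proposition \ref{pr:known}}

The $U_i$ are now observed. For a partition $\Lambda$ of level at most $J$, let $\mathcal S_\Lambda$ be the set of functions that, on each cell of level $j$, have the form $\sum_lc_l\phi(2^j\cdot-l)$ with $|c_l|\le\|\phi\|_1$. Let $(\hat\Lambda,\hat w)$ minimize $\sum_i(Y_i-w(U_i))^2+\kappa\card(\Lambda)$ over $\Lambda$ and $w\in\mathcal S_\Lambda$. The estimator is $\hat w\circ G$.

Given a tree $\T$, put $B=n\Or(f,\T)+t$. Construct $\Lambda^*$ as in Step 2 of the proof of Lemma~\ref{lem:approx}, with $I$ in place of $Q_I$. It has at most $C\card(\T)$ cells, and those of level $j<J$ consist of $j$-free points. Let $w^*=P_jg$ on each cell of level $j$. The bound \eqref{eq:max} holds for every tree, and a cell of level $J$ contributes at most $C/n$ to the squared error. Hence $\|w^*-g\|_2^2\le C\Or(f,\T)$. By \eqref{eq:ch} and the proof of Lemma~\ref{lem:ls}, with probability at least $1-2e^{-t}$,
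\[
\sum_i(\hat w-w^*)^2(U_i)+\card(\hat\Lambda)\le CB.
\]

We use the following standard consequence of \cite[Theorem 3.3]{BaBoMe} and the contraction inequality. If $V$ is a $D$-dimensional space of functions, then with probability at least $1-e^{-x}$ all $v\in V$ with $|v|\le b$ satisfy
\[
n\|v\|_2^2\le2\sum_iv^2(U_i)+Cb^2(D+x).
\]
Apply this to the span of $\mathcal S_\Lambda$ and $w^*$, with $x=t+3\card(\Lambda)$, and take a union bound over $\Lambda$. We obtain $n\|\hat w-g\|_2^2\le CB$ with probability at least $1-3e^{-t}$, which proves \eqref{eq:oracle}. The rates follow from \eqref{eq:weak}, taking for $\T$ the root together with $\T(f,n^{-1/2})$. \qed

\begin{thebibliography}{99}\small
\bibitem{Autin} F. Autin. On the performances of a new thresholding procedure using tree structure. \emph{Electron. J. Stat.} 2 (2008). arXiv:0803.1753.
\bibitem{Baraud} Y. Baraud. Model selection for regression on a random design. \emph{ESAIM Probab. Stat.} 6 (2002), 127--146.
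\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113 (1999), 301--413.
\bibitem{BaBoMe} P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33 (2005), 1497--1537.
\bibitem{BCDDT} P. Binev, A. Cohen, W. Dahmen, R. DeVore and V. Temlyakov. Universal algorithms for learning theory, Part I: piecewise constant functions. \emph{J. Mach. Learn. Res.} 6 (2005), 1297--1321.
\bibitem{Brutti} P. Brutti. Warped wavelet and vertical thresholding. arXiv:0801.3319 (2008).
\bibitem{Chagny} G. Chagny. Penalization versus Goldenshluger--Lepski strategies in warped bases regression. \emph{ESAIM Probab. Stat.} 17 (2013), 328--358.
\bibitem{Chesneau} C. Chesneau. Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. \emph{Electron. J. Stat.} 1 (2007), 331--346.
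\bibitem{CDDD} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11 (2001), 192--226.
\bibitem{CRM} I. Cohen, S. Raz and D. Malah. Orthonormal shift-invariant wavelet packet decomposition and representation. \emph{Signal Process.} 57 (1997), 251--270.
\bibitem{Daub} I. Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
\bibitem{DKPT} R. DeVore, G. Kerkyacharian, D. Picard and V. Temlyakov. Approximation methods for supervised learning. \emph{Found. Comput. Math.} 6 (2006), 3--58.
\bibitem{Do97} D. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25 (1997), 1870--1911.
\bibitem{Do99} D. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Ann. Statist.} 27 (1999), 859--897.
\bibitem{DJ} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81 (1994), 425--455.
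\bibitem{Eirola} T. Eirola. Sobolev characterization of solutions of dilation equations. \emph{SIAM J. Math. Anal.} 23 (1992), 1015--1030.
\bibitem{KP04} G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. \emph{Bernoulli} 10 (2004), 1053--1105.
\bibitem{KP07} G. Kerkyacharian and D. Picard. Thresholding in learning theory. \emph{Constr. Approx.} 26 (2007). arXiv:math/0510271.
\bibitem{Kist} L. P. Kist, R. Fonseca, G. Ludwig and A. Pinheiro. Warped wavelets Kolmogorov--Arnold networks. arXiv:2612.08267 (2026).
\bibitem{Meyer} Y. Meyer. Ondelettes sur l'intervalle. \emph{Rev. Mat. Iberoamericana} 7 (1991), 115--133.
\bibitem{RWB} J. Romberg, M. Wakin and R. Baraniuk. Multiscale wedgelet image analysis: fast decompositions and modeling. \emph{Proc. IEEE Int. Conf. Image Processing}, 2002.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
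\end{thebibliography}

\end{document}
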